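# A Short Proof of the Yang–Schaefer–Poor Bounds for Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the principal finite-blocklength bounds of Yang, Schaefer, and Poor, and of their second-order bounds for discrete memoryless and Gaussian wiretap channels. Leakage is measured in total variation. The main simplification is in the discrete memoryless converse, where a mixture of two product channels, obtained from Farkas' lemma, replaces the mixture over input types and the analysis near the optimal input. As in the original, the converses require the error probability and the leakage to sum to less than one, and the discrete second-order converse requires a positive variance. Uniqueness of the optimal inputs is no longer assumed, and the remainder in the converse rate improves to $(\log n)/(2n)+O(1/n)$.

## I. Introduction

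In a wiretap channel $P_{YZ|X}$, a message $W$ is encoded into $X$. It must be recoverable from $Y$ and nearly independent of $Z$. Let $R^*(n,\epsilon,\delta)$ be the largest rate attainable with $n$ channel uses, error probability $\epsilon$, and total variation leakage $\delta$.

The first-order theory is due to Wyner [2], Csiszár and Körner [3], and Leung-Yan-Cheong and Hellman [4]. Nonasymptotic and second-order achievability bounds followed in [5]–[7], and hypothesis-testing converses in [8], [9]. Yang, Schaefer, and Poor [1] improved both sides; see also their journal paper [10]. Their main conclusion is a pair of second-order bounds on $R^*$ for discrete memoryless wiretap channels (DM-WTCs) and for Gaussian channels [1, Ths. 9 and 10]. These rest on two nonasymptotic bounds [1, Ths. 2 and 4].

The hardest step is the DM-WTC converse. The proof in [1] mixes one auxiliary channel for each input type, and then refers to the argument of [11, Th. 48], which goes back to Strassen [12]. That argument separates the types near the optimal input from the others. It needs local control of the information variance and a quadratic decay estimate for the mutual information. Even without an eavesdropper this estimate is delicate: Cao and Tomamichel [13] found and repaired gaps in its earlier proofs (see also [14]). The sharper converse of Tomamichel and Tan [15] adds a net of output distributions. Nets and quadratic estimates remain in use in recent work [16].

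*Contributions.* We prove all four theorems at full strength.

- For the DM-WTC converse, we show that two auxiliary channels suffice. The first is a minimax channel. The second is a perturbation of it that does not depend on the codeword. Whenever the variance of a codeword is unfavourable, the perturbation lowers its mean by enough to compensate.
- For the nonasymptotic converse, we randomize the test of [1]. This shortens the proof and removes its slack parameter.
- For achievability, we keep the code construction of [1] and analyze it by one variance estimate.

Mixtures of product output distributions were used by Hayashi [17]. Perturbations of size $n^{-1/2}$ of the optimal distributions occur in [15] and in Moulin's work [18]. Song and Fang use a common perturbation of the reference output for quantum channels [19, Sec. 4.3]. The two-component construction from Farkas' lemma is, to our knowledge, new. Beyond elementary facts, we use only that lemma, the Berry–Esseen theorem, and Stirling's formula.

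*Notation.* Logarithms are natural, and $a^+=\max\{a,0\}$. The standard normal distribution function is $\Phi$, so the function $Q^{-1}$ of [1] equals $-\Phi^{-1}$. A subscript $x$ on $\mathbb P$, $\mathbb E$, or $\operatorname{Var}$ means that the channel input is $x$. For distributions $P,Q$ with densities $p,q$, put

$$E_\gamma(P,Q)=\sup_{\mathcal E}\{P[\mathcal E]-\gamma Q[\mathcal E]\}=\int(p-\gamma q)^+,\qquad d(P,Q)=E_1(P,Q)=\tfrac12\int|p-q|,$$

$$\beta_\alpha(P,Q)=\inf\{\mathbb E_QT:\ 0\le T\le1,\ \mathbb E_PT\ge\alpha\}.$$

A log-likelihood ratio is $+\infty$ on the singular part.

## II. Channel Model and Secrecy Codes

**Definition 1.** An $(M,\epsilon,\delta)$ *secrecy code* has a message $W$ uniform on $\{1,\dots,M\}$, a stochastic encoder $P_{X|W}$, and a decoder $g$, with

$$\mathbb P[g(Y)\ne W]\le\epsilon,\qquad d(P_{WZ},P_WP_Z)\le\delta .$$

The rate $R^*(n,\epsilon,\delta)$ is the supremum of $(\log M)/n$ over such codes for $n$ channel uses.

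**Definition 2.** A *uniform-partition code* is a secrecy code built from a list $x_1,\dots,x_{MK}$ and a partition of its indices into $M$ bins of size $K$. The encoder sends a uniformly chosen entry of bin $W$. The receiver recovers the index, and hence the bin, with average error probability at most $\epsilon$.

Entries of the list may repeat, as they may in the random codebooks of [1].

## III. Main Results

### A. Achievability Bound

Fix $\gamma>0$ and a distribution $Q_Z$, and let $\imath(x;z)=\log\frac{dP_{Z|X=x}}{dQ_Z}(z)$. For $\mathcal A\subset\mathcal X$ and a positive integer $K$, define

$$\Delta=\sup_{x\in\mathcal A}E_\gamma(P_{Z|X=x},Q_Z)+\sup_{x\in\mathcal A}\frac12\sqrt{\frac\gamma K\,\mathbb E_x\big[e^{-|\imath(x;Z)-\log\gamma|}\big]}.\tag{1}$$

**Lemma 1.** *Every list of $MK$ elements of $\mathcal A$ has a partition into $M$ bins of size $K$ whose leakage is at most $\Delta$.*

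*Proof.* See Appendix A. ∎

For an input distribution $P_X$, let $i(x;y)=\log\frac{dP_{Y|X=x}}{dP_Y}(y)$ and $(X,Y,\bar X)\sim P_{XY}P_X$. The random-coding quantities of [11] are

$$\epsilon_{\rm RCU}(N)=\mathbb E\min\big\{1,(N-1)\,\mathbb P[i(\bar X;Y)\ge i(X;Y)\mid X,Y]\big\},$$

$$\epsilon_{\rm DT}(a)=1-E_a(P_{XY},P_XP_Y).$$

**Theorem 2** ([1, Th. 2]). *Let $P_X[\mathcal A]=1$. For all positive integers $M,K$, all $\gamma>0$, and all $Q_Z$, there is an $(M,\epsilon,\delta)$ uniform-partition code with $\delta\le\Delta$ and*

$$\epsilon\le\min\Big\{\epsilon_{\rm RCU}(MK),\ \epsilon_{\rm DT}\Big(\frac{MK-1}2\Big)\Big\}.\tag{2}$$

*Proof.* See Appendix B. ∎

*Remark 1.* Truncation followed by a variance estimate is the standard soft-covering argument [5], [20]. Its relation to random partitions is noted in [10, Lemmas 3 and 4]. We simply apply it directly to sampling without replacement.

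### B. Converse Bound for General Secrecy Codes

**Theorem 3.** *If $\epsilon+\delta<1$, then for every channel $Q_{Y|Z}$, every $(M,\epsilon,\delta)$ secrecy code satisfies*

$$M\le\frac1{\beta_{1-\epsilon-\delta}(P_{XYZ},P_{XZ}Q_{Y|Z})},\tag{3}$$

*where $P_{XYZ}$ is induced by the code.*

*Proof.* Let $\mathsf P=P_{WX}P_{YZ|X}$ and $\mathsf Q=P_{WX}P_{Z|X}Q_{Y|Z}$. Consider the test

$$T=\mathbf 1\{g(Y)=W\}\,\theta,\qquad\theta=\min\Big\{1,\frac1{MP_{W|Z}(W|Z)}\Big\}.$$

Under $\mathsf Q$, the law of $W$ given $(Y,Z)$ is $P_{W|Z}$. Hence

$$\mathbb E_{\mathsf Q}[T\mid Y,Z]=\min\{P_{W|Z}(g(Y)|Z),1/M\}\le1/M .$$

Under $\mathsf P$,

$$\mathbb E_{\mathsf P}[1-\theta]=\mathbb E_{\mathsf P}\sum_m\big(P_{W|Z}(m|Z)-1/M\big)^+=d(P_{WZ},P_WP_Z)\le\delta,$$

so $\mathbb E_{\mathsf P}T\ge1-\epsilon-\delta$. Under both measures, the law of $W$ given $(X,Y,Z)$ is $P_{W|X}$. Averaging $T$ over this law gives a test on $(X,Y,Z)$ with the same two expectations. ∎

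*Remark 2.* For $0<\tau<1-\epsilon-\delta$, the bound of [1, Th. 4] is $M\le(\tau+\delta)/(\tau\beta_{1-\epsilon-\delta-\tau})$. It follows from (3) because $\beta_\alpha$ is nondecreasing in $\alpha$. The test in [1], which builds on [8], rejects large posterior probabilities, whereas ours clips them. Clipping is familiar from smooth min-entropy [21], and the form of (3) parallels the quantum privacy-test converse of [22].

We shall use the test as follows. Put

$$j_Q(x;y,z)=\log\frac{dP_{YZ|X=x}}{d(P_{Z|X=x}Q_{Y|Z})}(y,z).$$

Then, for real $r$ and $\tau>0$,

$$\inf_x\mathbb P_x[j_Q\le r]\ge\epsilon+\delta+\tau\quad\Longrightarrow\quad\log M\le r-\log\tau .\tag{4}$$

Indeed, $1/M\ge\mathbb E_{\mathsf Q}T\ge e^{-r}\,\mathbb E_{\mathsf P}[T\mathbf 1\{j_Q\le r\}]\ge e^{-r}\tau$.

### C. Asymptotic Analysis

Here the channel, $\epsilon$, and $\delta$ are fixed, and $n\to\infty$.

#### 1) DM-WTC

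All alphabets are finite. The secrecy capacity [3] is

$$C_{\rm S}=\max_{U\to X\to YZ}\{I(U;Y)-I(U;Z)\}.$$

Choose any maximizer and, under it, set

$$V_1=\mathbb E\operatorname{Var}\Big[\log\frac{P_{Y|U}(Y|U)}{P_Y(Y)}\,\Big|\,U\Big],\qquad V_2=\mathbb E\operatorname{Var}\Big[\log\frac{P_{Z|U}(Z|U)}{P_Z(Z)}\,\Big|\,U\Big].$$

For the converse, let $C_{\rm S}^{\rm u}=\max_{P_X}I(X;Y|Z)$, and let $\Pi$ be the set of maximizers. With $P_{Y|Z}$ induced by $P_X$, define

$$\tilde V(P_X)=\mathbb E\operatorname{Var}\big[j_{P_{Y|Z}}(X;Y,Z)\,\big|\,X\big],\qquad V_c=\begin{cases}\min_\Pi\tilde V,&\epsilon+\delta<1/2,\\ \max_\Pi\tilde V,&\epsilon+\delta\ge1/2.\end{cases}$$

Finally, write $D_x(Q)=\mathbb E_xj_Q(x;Y,Z)$ for a channel $Q$ from $\mathcal Z$ to $\mathcal Y$. The next lemma supplies the two auxiliary channels.

**Lemma 4.** *For every DM-WTC there is a channel $Q_0$ from $\mathcal Z$ to $\mathcal Y$ with the following properties.*

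*(a) $\max_xD_x(Q_0)=C_{\rm S}^{\rm u}$, and every $P_X\in\Pi$ induces $P_{YZ}=P_ZQ_0$.*

*(b) Let $u\in\mathbb R^{\mathcal X}$ satisfy $\sum_xP_X(x)u_x\le0$ for all $P_X\in\Pi$. Then there is a function $h$ such that $Q_t(y|z)=Q_0(y|z)(1+th(y,z))$ is a channel for small $t>0$, and*

$$D_x(Q_t)\le C_{\rm S}^{\rm u}-tu_x+O(t^2)\qquad\text{for every }x\in\mathcal X .\tag{5}$$

*Proof.* See Appendix C. ∎

**Theorem 5.** *For a DM-WTC and $\epsilon,\delta\in(0,1)$,*

$$R^*(n,\epsilon,\delta)\ge C_{\rm S}+\sqrt{\frac{V_1}n}\,\Phi^{-1}(\epsilon)+\sqrt{\frac{V_2}n}\,\Phi^{-1}(\delta)-O\Big(\frac{\log n}n\Big).\tag{6}$$

*For $\epsilon,\delta\ge0$ with $0<\epsilon+\delta<1$, and provided that $V_c>0$,*

$$R^*(n,\epsilon,\delta)\le C_{\rm S}^{\rm u}+\sqrt{\frac{V_c}n}\,\Phi^{-1}(\epsilon+\delta)+\frac{\log n}{2n}+O\Big(\frac1n\Big).\tag{7}$$

*Proof.* See Appendix E. ∎

*Remark 3.* This contains [1, Th. 9], which assumes that both maximizers are unique and that $V_c>0$, and which has the remainder $O((\log n)/n)$ in (7). Taking $Z$ constant and $\delta=0$ also recovers the positive-dispersion case of [15, Th. 1].

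#### 2) Gaussian wiretap channel

Let $Y_i=X_i+G_{1,i}$ and $Z_i=X_i+G_{2,i}$, where the $G_{k,i}$ are i.i.d. $\mathcal N(0,N_k)$ for each $k$, and $0<N_1<N_2$. Every codeword satisfies $\|x^n\|^2\le nP$, with $P>0$.

**Theorem 6.** *For this channel, (6) holds for $\epsilon,\delta\in(0,1)$, and (7) holds for $\epsilon,\delta\ge0$ with $0<\epsilon+\delta<1$. The constants are*

$$C_{\rm S}=C_{\rm S}^{\rm u}=C_1-C_2,\qquad C_k=\frac12\log\Big(1+\frac P{N_k}\Big),\qquad V_k=\frac{P^2+2PN_k}{2(P+N_k)^2},$$

$$V_c=V_1+V_2-\frac{PN_1}{P+N_1}\Big(\frac1{N_2}+\frac1{P+N_2}\Big).$$

*Proof.* See Appendix F. ∎

This is [1, Th. 10] with a sharper converse remainder.

### D. Discussion

The changes to the proofs of [1] are summarized below.

| Step | In [1] | Here |
|---|---|---|
| Leakage bound | Leftover hash lemma and an optimized smoothing | Variance of a sample mean |
| Nonasymptotic converse | Threshold test with a free parameter | One clipped test |
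| DM-WTC auxiliary channel | One component per type | Two components |
| DM-WTC maximization over codewords | Adaptation of the proof of [11, Th. 48] | Summing (5) along the codeword |
| Gaussian power constraint in the converse | Reduction to a sphere in dimension $n+1$ | Mean and variance are affine in the power |

Two components suffice because, for a fixed product auxiliary channel, both the mean and the variance of the log-likelihood ratio are sums over the letters of the codeword. Trading one against the other is therefore a linear feasibility problem.

The gap between the second-order terms of (6) and (7) is unchanged. We do not treat the supplementary converses [1, Ths. 3, 7, and 8], on which these bounds do not depend.

## Appendix

### A. Proof of Lemma 1

Let $N=MK$. Let $p_1,\dots,p_N$ and $q$ be densities of the laws $P_{Z|X=x_j}$ and of $Q_Z$ with respect to a common measure. For a family $(f_j)$, write $f_B$ for its average over $j\in B$, and $\bar f$ for its average over all $j$.

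The leakage of a partition is the average of $\frac12\int|p_B-\bar p|$ over its bins $B$. In a uniformly random partition, each bin is a uniformly random $K$-subset. It therefore suffices to show that $\frac12\mathbb E\int|p_B-\bar p|\le\Delta$ for such a subset.

Split $p_j=r_j+s_j$, with $r_j=\min\{p_j,\gamma q\}$ and $s_j=(p_j-\gamma q)^+$. Two draws without replacement from a population of variance $\sigma^2$ have covariance $-\sigma^2/(N-1)\le0$. Thus $\operatorname{Var}r_B\le\overline{r^2}/K$ at each $z$, and

$$\mathbb E|p_B-\bar p|\le\mathbb E[s_B+\bar s]+\sqrt{\operatorname{Var}r_B}\le2\bar s+\sqrt{\overline{r^2}/K}.$$

Each $r_j$ vanishes where $q$ does. Integrating and applying the Cauchy–Schwarz inequality gives

$$\frac12\,\mathbb E\int|p_B-\bar p|\le\int\bar s+\frac12\sqrt{\frac1K\int_{q>0}\frac{\overline{r^2}}q}.$$

Now $\int s_j=E_\gamma(P_{Z|X=x_j},Q_Z)$. Checking the cases $p_j\le\gamma q$ and $p_j>\gamma q$ shows that $r_j^2/q=\gamma p_je^{-|\imath(x_j;z)-\log\gamma|}$. Bounding the two averages over $j$ by suprema gives (1). ∎

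### B. Proof of Theorem 2

We recall the arguments of [11, Ths. 16 and 17]. Draw $N=MK$ codewords independently from $P_X$.

If the decoder maximizes $i(x_j;Y)$, a union bound conditional on the transmitted word and on $Y$ bounds the mean error by $\epsilon_{\rm RCU}(N)$.

Alternatively, let $a=(N-1)/2$, and decode to the first index with $i(x_j;Y)>\log a$. The mean error for index $j$ is at most

$$P_{XY}[i\le\log a]+(j-1)\,P_XP_Y[i>\log a].$$

The average of this over $j$ is $\epsilon_{\rm DT}(a)$.

Hence some list in $\mathcal A$ satisfies (2). Partition it by Lemma 1. The transmitted index remains uniform, so its error probability is unchanged. ∎

### C. Proof of Lemma 4

We use Farkas' lemma in the following form [23, Sec. 7.3]: for a real matrix $B$, if $u^{\mathsf T}p\le0$ whenever $p\ge0$ and $Bp=0$, then $u\le B^{\mathsf T}w$ for some real vector $w$.

The function $Q\mapsto\max_xD_x(Q)$ is lower semicontinuous on a compact set, and is finite at the uniform channel. Let $Q_0$ minimize it, with value $c$. Put

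$$\ell_x=c-D_x(Q_0)\ge0,\qquad a_x(y,z)=P_{YZ|X}(y,z|x)-P_{Z|X}(z|x)Q_0(y|z).$$

For every $P_X$, splitting the logarithm in $D_x(Q_0)$ gives

$$c-I(X;Y|Z)=\sum_xP_X(x)\ell_x+D(P_{YZ}\|P_ZQ_0).$$

So $I(X;Y|Z)\le c$, with equality exactly on the set

$$\Pi_0=\Big\{P_X:\ \sum_xP_X(x)\ell_x=0,\ \ \sum_xP_X(x)a_x=0\Big\}.$$

Suppose that $\sum_xP_X(x)u_x\le0$ on $\Pi_0$. The constraints are homogeneous, so the same inequality holds for every nonnegative vector satisfying them. Farkas' lemma gives a number $\lambda$ and a function $h$ with

$$u_x\le\lambda\ell_x+\sum_{y,z}h(y,z)a_x(y,z)\qquad\text{for all }x.\tag{8}$$

Since $\sum_ya_x(y,z)=0$, we may subtract a function of $z$ from $h$ so that $\sum_yQ_0(y|z)h(y,z)=0$ for every $z$. Then $Q_t=Q_0(1+th)$ is a channel for small $t>0$, and the sum in (8) equals $\mathbb E_xh(Y,Z)$. For small $t>0$,

$$\begin{aligned}D_x(Q_t)&=c-\ell_x-t\,\mathbb E_xh(Y,Z)+O(t^2)\\&\le c-tu_x-(1-t\lambda)\ell_x+O(t^2)\\&\le c-tu_x+O(t^2).\end{aligned}\tag{9}$$

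If $\Pi_0$ were empty, we could take $u\equiv1$, and (9) would contradict the minimality of $c$. Hence $c=C_{\rm S}^{\rm u}$ and $\Pi_0=\Pi$. This proves (a), and (9) is (b). ∎

### D. Two Estimates for Memoryless Channels

The following standard estimates serve both channel models. Call a sum $S=\xi_1+\dots+\xi_n$ of independent variables *$b$-regular* if

$$\mathbb E|\xi_i-\mathbb E\xi_i|^3\le b\operatorname{Var}\xi_i<\infty\qquad\text{for all }i.$$

This holds, for example, if $|\xi_i|\le b/2$. Let $\sigma(S)$ be the standard deviation of $S$, and put

$$q_\alpha(S)=\mathbb ES+\sigma(S)\Phi^{-1}(\alpha).$$

**Lemma 7.** *Given $\alpha\in(0,1)$ and $b>0$, there are $\kappa$ and $n_0$ such that every $b$-regular sum of $n\ge n_0$ terms satisfies*

$$\mathbb P[S\le q_\alpha(S)-\kappa]\le\alpha-n^{-1/2},\qquad\mathbb P[S\le q_\alpha(S)+\kappa]\ge\alpha+n^{-1/2}.$$

*Proof.* Let $\eta=\frac12\min\{\alpha,1-\alpha\}$, $n\ge\eta^{-2}$, and $\sigma=\sigma(S)$. Jensen's inequality gives $\operatorname{Var}\xi_i\le b^2$, so $\sigma\le b\sqrt n$.

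Suppose that $\sigma\ge7b/\eta$. The Berry–Esseen theorem [24, Sec. XVI.5] states that

$$\sup_w\big|\mathbb P[S\le\mathbb ES+\sigma w]-\Phi(w)\big|\le\frac6{\sigma^3}\sum_i\mathbb E|\xi_i-\mathbb E\xi_i|^3,$$

and the right side is at most $6b/\sigma$. Take $w=\Phi^{-1}(\alpha\pm7b/\sigma)$ and use $b/\sigma\ge n^{-1/2}$. Both claims follow for $\kappa\ge7bL$, where $L$ is a Lipschitz constant of $\Phi^{-1}$ on $[\alpha-\eta,\alpha+\eta]$.

If $\sigma<7b/\eta$, Chebyshev's inequality gives $\mathbb P[|S-q_\alpha(S)|\ge\kappa]\le\eta$ for $\kappa$ large in terms of $\alpha$ and $b$. This also implies both claims. ∎

Next, fix a single-letter input law $\mu$, with output laws $Q_Y$ and $Q_Z$. Let

$$\imath_1(x;y)=\log\frac{dP_{Y|X=x}}{dQ_Y}(y),\qquad\imath_2(x;z)=\log\frac{dP_{Z|X=x}}{dQ_Z}(z).$$

Under $\mu$, put $I_k=\mathbb E\imath_k$ and $V_k=\mathbb E\operatorname{Var}[\imath_k|X]$, and assume these are finite. Let $L_k$ be the sum of $\imath_k$ over the $n$ channel uses.

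**Lemma 8.** *Let $\mathcal A_n$ be sets of admissible words with $\mu^n[\mathcal A_n]\ge n^{-O(1)}$. Suppose that, for a fixed $b$ and uniformly over $x^n\in\mathcal A_n$, each $L_k$ has the law of a $b$-regular sum of $n$ terms with mean $nI_k+O(1)$ and variance $nV_k+O(1)$. Then, for $\epsilon,\delta\in(0,1)$, (6) holds with $I_1-I_2$ in place of $C_{\rm S}$.*

*Proof.* We have $\sigma(L_k)=\sqrt{nV_k}+O(1)$, even if $V_k=0$. Set

$$\log\gamma_1=nI_1+\sqrt{nV_1}\,\Phi^{-1}(\epsilon)-\kappa',\qquad\log\gamma_2=nI_2-\sqrt{nV_2}\,\Phi^{-1}(\delta)+\kappa'.$$

For a large constant $\kappa'>0$ and all large $n$, Lemma 7 gives, on $\mathcal A_n$,

$$\mathbb P_{x^n}[L_1\le\log\gamma_1]\le\epsilon-n^{-1/2},\qquad\mathbb P_{x^n}[L_2>\log\gamma_2]\le\delta-n^{-1/2}.$$

Apply Theorem 2 with $P_{X^n}=\mu^n[\,\cdot\mid\mathcal A_n]$, reference law $Q_Z^n$, and $\gamma=\gamma_2$. Then $P_{Y^n}\le Q_Y^n/\mu^n[\mathcal A_n]$, and $Q_Y^n[L_1>\log\gamma_1]\le1/\gamma_1$ for each $x^n$. Using the event $\{L_1>\log\gamma_1\}$ in the definition of $E_a$ bounds the error by

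$$\epsilon-n^{-1/2}+\frac{MK}{\mu^n[\mathcal A_n]\,\gamma_1}.$$

The first term of (1) is at most $\sup_{\mathcal A_n}\mathbb P_{x^n}[L_2>\log\gamma_2]$. So the leakage is at most $\delta-n^{-1/2}+\frac12\sqrt{\gamma_2/K}$. Both constraints are met by

$$K=\lceil n\gamma_2\rceil,\qquad M=\Big\lfloor\frac{\mu^n[\mathcal A_n]\,\gamma_1}{K\sqrt n}\Big\rfloor .$$

If this $M$ is zero, use the code with one message.

For large $n$ we have $\gamma_2\ge1$, because $I_2=0$ forces $V_2=0$. Hence $K\le2n\gamma_2$, and in either case $\log M\ge\log\gamma_1-\log\gamma_2-O(\log n)$. ∎

### E. Proof of Theorem 5

*Achievability.* The encoder can simulate $P_{X|U}$, so it suffices to code for $P_{YZ|U}$. Let $\mu$ be the maximizing law of $U$, restricted to its support. Round the numbers $n\mu(u)$ up or down to integers with sum $n$, and let $\mathcal A_n$ consist of the words with these letter counts.

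Stirling's formula gives $\mu^n[\mathcal A_n]\ge n^{-O(1)}$. The summands of $L_k$ are bounded, and the mean and variance of $L_k$ are linear in the letter counts. Lemma 8 yields (6).

*Converse.* Write $C=C_{\rm S}^{\rm u}$, $\alpha=\epsilon+\delta$, $s=\Phi^{-1}(\alpha)$, and $v_x=\operatorname{Var}_xj_{Q_0}(x;Y,Z)$. By Lemma 4(a), $\tilde V(P_X)=\sum_xP_X(x)v_x$ on the compact set $\Pi$. In particular, the extrema defining $V_c$ are attained. By the definition of $V_c$, the vector

$$u_x=\frac{s\,(v_x-V_c)}{\sqrt{V_c}}$$

satisfies the hypothesis of Lemma 4(b). Take the resulting $Q_t$ with $t=n^{-1/2}$, and let

$$Q_{Y^n|Z^n}=\tfrac12Q_0^n+\tfrac12Q_t^n .\tag{10}$$

Fix any word $x^n$. All constants below are independent of it. Put

$$S_0=\sum_ij_{Q_0}(x_i;Y_i,Z_i),\qquad S_t=\sum_ij_{Q_t}(x_i;Y_i,Z_i).$$

The log-likelihood ratio for (10) satisfies $j_Q\le\min\{S_0,S_t\}+\log2$.

Let $\bar u$ and $\bar v$ be the averages of $u_{x_i}$ and $v_{x_i}$ over $i$. Summing the bounds of Lemma 4 gives $\mathbb ES_0\le nC$ and $\mathbb ES_t\le nC-\sqrt n\,\bar u+O(1)$. Thus

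$$\min\{\mathbb ES_0,\mathbb ES_t\}\le nC-\sqrt n\,\bar u^++O(1).\tag{11}$$

The difference $S_0-S_t=\sum_i\log(1+th(Y_i,Z_i))$ has independent terms of size $O(n^{-1/2})$, so its standard deviation is $O(1)$. Both $S_0$ and $S_t$ therefore have standard deviation $\sqrt{n\bar v}+O(1)$. Moreover,

$$s\sqrt{n\bar v}=s\sqrt{nV_c}+\sqrt n\,\bar u\,\frac{\sqrt{V_c}}{\sqrt{\bar v}+\sqrt{V_c}}\le s\sqrt{nV_c}+\sqrt n\,\bar u^+.\tag{12}$$

When (11) and (12) are added, the terms that depend on the word cancel:

$$\min\{q_\alpha(S_0),q_\alpha(S_t)\}\le nC+s\sqrt{nV_c}+O(1).$$

The alphabets are finite and $D_x(Q_0)<\infty$, so the summands of $S_0$ and $S_t$ are uniformly bounded for large $n$. Apply Lemma 7 to the sum with the smaller $q_\alpha$. It gives a threshold $r=nC+s\sqrt{nV_c}+O(1)$, independent of $x^n$, with

$$\mathbb P_{x^n}[j_Q\le r]\ge\alpha+n^{-1/2}.$$

Now (4) with $\tau=n^{-1/2}$ proves (7). ∎

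### F. Proof of Theorem 6

Error and leakage depend only on the two marginal channels. As in [1], we may therefore take $G_2=G_1+G'$, with $G'\sim\mathcal N(0,N_2-N_1)$ independent of $G_1$. For $\mu=\mathcal N(0,P)$,

$$\imath_k(x;x+G_k)=C_k+\frac{x^2+2xG_k-(P/N_k)G_k^2}{2(P+N_k)}.$$

By rotational invariance, the law of $(L_1,L_2)$ depends on $x^n$ only through $\rho=\|x^n\|^2/n\in[0,P]$. So we may take every $x_i=\sqrt\rho$. The summands are then i.i.d., with

$$\mathbb E\imath_k=C_k-\frac{P-\rho}{2(P+N_k)},\qquad\operatorname{Var}\imath_k=\frac{P^2+2\rho N_k}{2(P+N_k)^2},\tag{13}$$

$$\operatorname{Cov}(\imath_1,\imath_2)=\frac{N_1(P^2/N_2+2\rho)}{2(P+N_1)(P+N_2)}.\tag{14}$$

Each of $\imath_1$, $\imath_2$, and $\imath_1-\imath_2$ is a nonconstant polynomial in $(G_1,G')$, with coefficients continuous in $\rho$. On $[0,P]$ their variances are thus bounded away from zero, and their third absolute moments are bounded. Hence $L_1$, $L_2$, and $L_1-L_2$ are $b$-regular for a fixed $b$.

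*Achievability.* Let $\mathcal A_n=\{x^n:nP-1\le\|x^n\|^2\le nP\}$. By Stirling's formula, the $\chi^2_n$ density is uniformly asymptotic to $(4\pi n)^{-1/2}$ on $[n-1/P,n]$. So $\mu^n[\mathcal A_n]$ has order $n^{-1/2}$. On $\mathcal A_n$ we have $0\le P-\rho\le1/n$, and (13) verifies the remaining hypotheses of Lemma 8. This proves (6).

*Converse.* Let $Q_{Y|Z}$ be the conditional law induced by $\mu$, and use its $n$-fold product. Since $X\to Y\to Z$ is a Markov chain, Bayes' rule gives $j_Q=L_1-L_2$.

By (13) and (14), this sum has mean $nC_{\rm S}-na(P-\rho)$ and variance $nv(\rho)$. Here

$$a=\frac1{2(P+N_1)}-\frac1{2(P+N_2)}>0,$$

and $v$ is affine with $v(P)=V_c>0$. Consequently, for a constant $a'$,

$$\big|\sqrt{v(\rho)}-\sqrt{V_c}\big|\le\frac{|v(\rho)-V_c|}{\sqrt{V_c}}=a'(P-\rho).$$

With $\alpha=\epsilon+\delta$ and $s=\Phi^{-1}(\alpha)$, we obtain

$$q_\alpha(L_1-L_2)\le nC_{\rm S}+s\sqrt{nV_c}-\big(na-\sqrt n\,|s|a'\big)(P-\rho)\le nC_{\rm S}+s\sqrt{nV_c}$$

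for all large $n$, uniformly in $\rho$. Lemma 7 and (4) with $\tau=n^{-1/2}$ give (7). ∎
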